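# A sharp depth threshold for community detection by message passing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many layers of message passing are needed to recover two communities in a sparse stochastic block model when node features are weak or absent. Let $N$ be the number of nodes, $d$ the average degree, $\kappa>1$ the Kesten–Stigum ratio, and $\varepsilon\to0$ the information in one feature, with $\varepsilon=1/N$ when there are no features. Over all message-passing architectures, the threshold depth is

$$r^\star=\min\Big\{\log_\kappa\frac1\varepsilon,\ \ \log_\kappa(N\varepsilon)+\log_d\frac1{N\varepsilon^2},\ \ \log_dN\Big\}.$$

With $r^\star+\omega(1)$ layers, a network matches the best estimator that sees the whole graph. With $r^\star-\omega(1)$ layers, no network beats random guessing, except possibly in one boundary range where our bound loses $2\log_d\log N$ layers. The first term is the prediction of the tree approximation. We show that it stays correct well beyond the radius at which neighborhoods are trees, and we find exactly where it fails.

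## 1 Introduction

Graph Neural Networks (GNNs) are a standard tool for community detection [1]. A layer moves information across one edge, so depth limits the evidence available to each node. When features carry a constant amount of information, bounded depth is nearly optimal on sparse block models [2, 3]. The situation is less clear when features are faint, labeled nodes are rare, or only the graph is given.

Without features, depth $o(\log N)$ is known to fail [4], while the algorithms that reach the Kesten–Stigum threshold use paths of logarithmic length [5, 6, 7]. To our knowledge, the necessary depth has not been determined even to leading order, with or without polynomially weak features. The usual analysis replaces a neighborhood by a tree, which is valid only up to radius about $\frac12\log_dN$. This leaves two questions:

> *What is the smallest depth at which some GNN recovers the communities?*
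>
> *Can a GNN save layers by using the cycles in its receptive field?*

Our starting point is the analysis of oversmoothing by Wu, Chen, Wang and Jadbabaie [8]. They separate aggregation into a mixing effect and a denoising effect, compare the two through a z-score, and observe that denoising ends once no new nodes are reached. For an average over the nodes at distance $r$, the effects are:

- **mixing:** the squared gap between the class means is multiplied by $\lambda^{2r}$, where $\lambda$ is the label correlation along an edge;
- **denoising:** the variance is multiplied by $d^{-r}$, until $d^r$ reaches $N$.

With $\kappa=d\lambda^2$, the squared z-score is $\varepsilon\kappa^r$, which suggests depth $\log_\kappa(1/\varepsilon)$. We apply the same accounting to pieces of a neighborhood. If the edges between the pieces reveal their relative signs, the pieces can be combined with further denoising and no further mixing. We prove that the best choice of piece size determines the threshold.

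**The paper makes three contributions.**

- We give a non-asymptotic lower bound on depth, valid for every width, nonlinearity and aggregation rule.
- We give matching constructions that attain the optimal whole-graph accuracy. Without features, the threshold is $(1+o(1))\log_dN$.
- We identify an intermediate regime, $d\lambda^4>1$ and $N^{-1}\ll\varepsilon\ll N^{-1/2}$, in which the threshold lies below both the tree prediction and $\log_dN$.

## 2 Additional Related Work

**Local algorithms on block models.** Mossel, Neeman and Sly [9] improve a weak estimate by deleting a small ball and running belief propagation from its boundary. Yu and Polyanskiy [3] proved that this step is optimal throughout $\kappa>1$. We use both results. Baranwal, Fountoulakis and Jagannath [10] identify the optimal architecture on tree-like neighborhoods, and Baranwal [11] studies the value of depth on the two sides of the Kesten–Stigum threshold. Becchetti et al. [12] analyze an averaging protocol that takes $O(\log N)$ rounds. Our results concern receptive fields that may contain polynomially many cycles.

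**Collisions and information percolation.** Counting edges between spheres goes back to Abbe and Sandon [13]. Matrices of collision counts also underlie sublinear clustering [14, 15], where the cost is the number of nodes inspected. Our intermediate-regime construction adapts these ideas. The featureless construction uses exhaustive guessing on a sample, in the spirit of [16]. The lower bound rests on information percolation [17, 18]. That inequality needs a fixed observation graph, whereas a receptive field depends on the labels. Removing this dependence is the main step of our proof.

## 3 Problem Setting and Main Results

All proofs are in the appendices.

### 3.1 Notations

Nodes have names $1,\dots,N$, and $A$ is the adjacency matrix. We write $\sigma(S)=\sum_{x\in S}\sigma_x$, and $\operatorname{clip}$ for truncation to $[-1,1]$. Constants $C$ depend only on $d$ and $\lambda$. The symbols $O_P$ and $o_P$ denote bounds in probability as $N\to\infty$.

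### 3.2 Theoretical Analysis Framework

**The model.** Fix $d$ and $0<|\lambda|<1$ with $\kappa=d\lambda^2>1$, and put $p=d/N$. The labels $\sigma_v\in\{\pm1\}$ are independent and uniform. Given the labels, each pair is an edge of $G$ independently with probability $p(1+\lambda\sigma_u\sigma_v)$.

Node $v$ has feature $X_v=\sigma_v\xi_v$, where the $\xi_v$ are i.i.d. real variables independent of $(\sigma,G)$. Their law may depend on $N$. Let $\theta(x)=\mathbb E[\sigma_v\mid X_v=x]$, which we take to be odd, and set

$$\varepsilon_0=\mathbb E\,\theta(X_v)^2,\qquad \varepsilon=\max\{\varepsilon_0,1/N\}.$$

Given $\sigma_v$, the variable $\theta(X_v)$ has mean $\varepsilon_0\sigma_v$ and variance at most $\varepsilon_0$. The model includes Gaussian features $\mathcal N(z\sigma_v,1)$, for which $\varepsilon_0\sim z^2$ as $z\to0$. It also includes labels revealed at rate $\varepsilon_0$, and the absence of features.

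**Message passing.** Each node has private random coins. The *depth-$r$ view* of $v$ consists of the nodes within distance $r$, with their names, features and coins, and the edges with an endpoint at distance less than $r$. A *depth-$r$ rule* computes $\hat\sigma_v\in[-1,1]$ from this view and the model parameters.

Every $r$-layer message-passing network with weights chosen independently of the instance is such a rule. Conversely, our constructions use names only through their order, which random identifiers can supply. They can therefore be implemented by message passing of unrestricted width [19].

**Overlap.** Define

$$\operatorname{Ov}=\frac1N\sum_v\hat\sigma_v\sigma_v,\qquad \operatorname{OPT}(r)=\sup_{\text{depth-}r\text{ rules}}\mathbb E|\operatorname{Ov}|.$$

For $\pm1$ outputs, $(1+|\operatorname{Ov}|)/2$ is the accuracy up to exchanging the classes. Let $\operatorname{OPT}(\mathrm{all})$ be the same supremum over estimators that see the whole graph and all features.

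The *broadcast tree* is a Poisson$(d)$ Galton–Watson tree with a uniform root label, in which each child copies its parent's label with probability $(1+\lambda)/2$. Let $\beta$ be the limit, as $\ell\to\infty$, of the expected absolute posterior mean of the root label, given the tree and the labels at depth $\ell$. It is positive because $\kappa>1$.

### 3.3 Main Results

Write $r^\star=\min\{r_1,r_2,r_3\}$, where

$$r_1=\log_\kappa\frac1\varepsilon,\qquad r_2=\log_\kappa(N\varepsilon)+\log_d\frac1{N\varepsilon^2},\qquad r_3=\log_dN.$$

We begin by bounding the information in a view.

**Proposition 1.** *Let $N\ge C$, let $0\le s\le r\le\log_dN$ be integers, and put*

$$\Phi(s)=\varepsilon d^{r-s}\kappa^s+\frac1N\sum_{i=0}^sd^{r-i}\kappa^{2i}.$$

*The depth-$r$ views $\mathcal V_u,\mathcal V_v$ of distinct nodes satisfy*

$$\mathbb E\big[\mathbb E[\sigma_v\mid\mathcal V_v]^2\big]\le C\Phi(s),\qquad \mathbb E\big[\mathbb E[\sigma_u\sigma_v\mid\mathcal V_u,\mathcal V_v]^2\big]\le C\Phi(r).$$

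Nodes could also succeed by agreeing on a random global sign. The next lemma limits such agreement.

**Lemma 1.** *Let $N\ge C$ and $r\le\log_dN$. If each $f_v\in[-1,1]$ depends only on $\mathcal V_v$ and the labels in it, then*

$$\operatorname{Var}\Big(\frac1N\sum_vf_v\Big)\le \frac{Cd^r\log^2N}{N}.$$

Together these give the lower bound on depth.

**Theorem 1.** *For $N\ge C$ and every integer $0\le r\le r^\star$,*

$$\operatorname{OPT}(r)\le C\kappa^{-(r^\star-r)/4}+C\,\mathbf 1\{d\lambda^4\ge1\}\sqrt{d^r/N}\,\log N.$$

Just above $r^\star$, locality has no asymptotic cost.

**Theorem 2.** *If $\varepsilon\to0$ and $r-r^\star\to\infty$, then $\operatorname{OPT}(r)$ and $\operatorname{OPT}(\mathrm{all})$ both converge to $\beta$.*

The transition from overlap $0$ to overlap $\beta$ therefore takes $O(1)$ layers whenever $d\lambda^4<1$ or $r^\star\le\log_dN-2\log_d\log N$. In the remaining cases it takes at most $2\log_d\log N+O(1)$ layers. The regimes are as follows.

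| Graph | Features | Threshold |
|---|---|---|
| $d\lambda^4>1$ | $\varepsilon\ge N^{-1/2}$ | $r_1$ |
| $d\lambda^4>1$ | $\varepsilon\le N^{-1/2}$ | $r_2$, which equals $r_3$ at $\varepsilon=1/N$ |
| $d\lambda^4\le1$ | $\varepsilon\ge N^{-\log_d\kappa}$ | $r_1$ |
| $d\lambda^4\le1$ | $\varepsilon\le N^{-\log_d\kappa}$ | $r_3$ |

For example, take $d=16$, $\lambda^2=1/2$ and $\varepsilon=N^{-3/4}$. Both $r_1$ and $r_3$ equal $\frac14\log_2N$, but the threshold is $\frac5{24}\log_2N$.

## 4 The effects of cycles on depth

**Where does $r_2$ come from?** Informally, split a neighborhood of radius $j+s$ into $d^j$ subtrees of depth $s$. The features of one subtree have squared z-score $\varepsilon\kappa^s$. The number of edges between two subtrees tests their relative sign with squared z-score $\kappa^{2s}/N$.

The subtrees can therefore be aligned once $d^j\kappa^{2s}\gg N$. After alignment, their features reveal the common sign once $\varepsilon d^j\kappa^s\gg1$. Making both conditions tight gives $j+s=r_2$.

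To make this rigorous, we need the mixing and denoising rates beyond the tree-like radius. The *pruned exploration* starts from a set $S_0$ of one or two roots, which are marked as touched. Step $k$ examines all pairs between $S_k$ and the untouched nodes. Those with a neighbor in $S_k$ become touched. Those with exactly one such neighbor, their parent, form $S_{k+1}$. Pairs inside a layer are never examined.

Let $\mathcal F_k$ record all coins, the steps before $k$, the labels of the touched nodes, and the pairs inside each of $S_0,\dots,S_k$.

**Lemma 2.** *Let $j\le m$ and $d^m=o(N)$. Let $f:S_j\to[-1,1]$ be $\mathcal F_j$-measurable, and let descendants inherit its values. Put $Z_k=\sum_{x\in S_k}f(x)$ and $Y_k=\sum_{x\in S_k}f(x)\sigma_x$. Then*

$$d^{-(m-j)}Z_m=Z_j+M'+o_P(d^j),$$

$$(d\lambda)^{-(m-j)}Y_m=Y_j+M+o_P\big(|Y_j|+|d\lambda|^j\big),$$

*where $\mathbb EM^2+\mathbb EM'^2\le Cd^j$.*

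This suffices when the receptive field is a vanishing part of the graph.

**Proposition 2.** *If $d^{r^\star}=o(N)$ and $r-r^\star\to\infty$, then $\liminf\operatorname{OPT}(r)\ge\beta$.*

At depth $\log_dN+\omega(1)$, most nodes of the giant component see most of it. They see different parts, however, and must choose compatible signs with no further communication.

**Proposition 3.** *If $r-\log_dN\to\infty$, then $\liminf\operatorname{OPT}(r)\ge\beta$, using rules that ignore the features.*

## 5 Discussion

Mixing and denoising, balanced at the right scale, determine the necessary depth of arbitrary message passing on this model. Three limitations remain. First, we have not closed the $O(\log\log N)$ window near $\log_dN$ when $d\lambda^4\ge1$. Second, the constructions for $r_2$ and $r_3$ use large messages and exhaustive search, and we do not know whether narrow networks can improve on $r_1$. Third, the lower bound does not cover global communication, such as virtual nodes or weights trained on the test graph.

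## Appendix A. Auxiliary results

**Fact 1 (information percolation [17]).** *Give the vertices of a finite graph independent uniform signs. On each edge $e=xy$, observe $\sigma_x\sigma_y\xi_e$, with independent real noises $\xi_e$. Let $\gamma_e$ be the expected squared posterior mean of $\sigma_x\sigma_y$ given that observation alone. Then the expected squared posterior mean of $\sigma_u\sigma_v$, given all observations, is at most the probability that $u$ and $v$ are connected when each edge $e$ is kept independently with probability $\gamma_e$.*

**Fact 2 ([3, Theorem 1]).** *Fix $c\in(0,1]$. At depth $\ell$ of the broadcast tree, observe conditionally independent signs $\tau_x$ with means $c\sigma_x$. Let $\Psi_\ell(\tau)$ be the sign of the posterior mean of the root, with $\operatorname{sign}0=0$. Then $\mathbb E[\sigma_{\rm root}\Psi_\ell]\to\beta$ as $\ell\to\infty$.*

The function $\Psi_\ell$ is odd in $\tau$. We also use the following standard facts.

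- Fixed-radius labeled neighborhoods of finitely many nodes converge to independent broadcast trees. By Lemma 1, averages over nodes of bounded fixed-radius functions concentrate.
- A ball of radius $k$ has expected size at most $Cd^k$, by counting paths.
- On the broadcast tree, $|S_h|/d^h$ has a positive limit almost surely on survival. Hence $\mathbb P(0<|S_h|<d^h/h)\to0$.
- On that tree, $\sigma_{\rm root}\sigma(S_h)/(d\lambda)^h$ is a martingale with mean $1$ and second moment at most $\kappa/(\kappa-1)$. We call its limit $W$.

The next lemma is the deletion argument of [9], in the form we need.

**Lemma 3.** *Let $I$ be a random set of nodes such that each event $\{I=I_0\}$ depends only on the pairs meeting $I_0$. Let $\mathcal C,\mathcal M$ be disjoint sets outside $I$, chosen using those pairs and coins in $I$, with $|I|+|\mathcal C|+|\mathcal M|=O_P(1)$.*

*Let $g:[N]\setminus I\to[-1,1]$ be computed, without using names, from $\mathcal C$ and from $G-I$ with its features and coins. Let $\bar g_\pm$ be its averages on the two classes. Draw independent signs $\tau_x$ with means $g(x)$ for $x\in\mathcal M$.*

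*Condition on $\sigma,I,\mathcal C,\mathcal M,\bar g_\pm$ and the pairs meeting $I$. Then the law of $\tau$ is within $o_P(1)$, in total variation, of that of independent signs with means $\bar g_{\sigma_x}$.*

*Proof.* The conditional law of $G-I$ is invariant under permutations that preserve $\sigma$ and fix $\mathcal C$ pointwise. Condition further on the multiset of values of $g$ on each class outside $\mathcal C$. The values on $\mathcal M$ are then samples without replacement from populations of size $(\frac12+o_P(1))N$. Sampling with replacement changes their law by $o_P(1)$. ∎

## Appendix B. Proof of Proposition 1

### B.1 A larger view that is independent of the noise

Declare each pair *active* independently with probability $2p$. Give it the sign $y_{xw}=\sigma_x\sigma_w\xi_{xw}$, where the $\xi_{xw}\in\{\pm1\}$ are independent with mean $\lambda$. The active pairs with positive sign have the law of $G$.

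Grow a forest $F$ from the root $v$, or from the roots $u,v$. Process its nodes of depth less than $r$ one at a time, ordered by depth and then by name. When $x$ is processed, a node $w\notin F$ becomes its child if $xw$ is active and at least one of the following holds:

- $y_{xw}=+1$;
- $w$ has an active pair with an earlier processed node.

By induction, each node at distance $k\le r$ from the roots in $G$ enters $F$ at depth at most $k$. Let $H$ consist of the active pairs with a processed endpoint. The views are then functions of

$$\mathcal O=(F,\ H,\ \text{signs on }H,\ \text{features on }F,\ \text{coins}).$$

For each non-root $w$, the construction uses at most one sign, that of its first active pair. Until then $\sigma_w$ has not been used. So this sign is a fair coin given the past, the active pairs and all the noises $\xi$. Consequently **$(F,H)$ is independent of $\xi$**.

Whether $(F,H)$ takes a given value is determined by the activity variables and the signs on $H$. The posterior of $\sigma$ given $\mathcal O$ is therefore proportional to

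$$\prod_{xw\in H}(1+\lambda y_{xw}\sigma_x\sigma_w)\prod_{x\in F}(1+\sigma_x\theta(X_x)).$$

Regard the features as edges to an extra node $*$ with label $+1$. Multiplying each spin by its true value shows that the squared posterior mean of any product of two labels is a function of $(F,H,\xi)$ alone. By independence, its expectation given $(F,H)$ is the same as for a fixed observation graph.

Fact 1 now applies. Keep edges of $H$ with probability $\lambda^2$, and edges from $F$ to $*$ with probability $\varepsilon_0$. By Jensen's inequality, it suffices to bound $\mathbb P(v\leftrightarrow *)$ for one root and $\mathbb P(u\leftrightarrow v)$ for two.

### B.2 Pairs outside the forest

We claim that, given $F$, any $k$ specified pairs that are not edges of $F$ all lie in $H$ with probability at most $(3p)^k$.

By B.1, we may generate $(F,H)$ from the activity variables and one independent fair coin per node. A value of $F$ fixes the processing order. The event that $F$ takes this value is an intersection of one event for each non-root $w$. That event involves the coin of $w$ and its pairs with the processed nodes up to its parent, or with all processed nodes if $w\notin F$. These sets of variables are disjoint for different $w$.

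Given the event for $w$, at most one of its non-parent pairs in this set is active. The probability that a specified one is active, divided by the probability that none is, is at most $2p/(1-2p)\le3p$. All remaining pairs are unconditioned. This proves the claim.

### B.3 Counting open paths

Put $j=r-s$, and write $|x|$ for depth. Let $U=\{x\in F:|x|\le j\}$, and let $F'$ be the part of $F$ at depths at least $j$. Define

$$\Sigma_1=|U|+\sum_{|x|>j}\lambda^{2(|x|-j)},\qquad \Sigma_2=\sum_{x,y\text{ in the same tree of }F'}\lambda^{2\operatorname{dist}_F(x,y)}.$$

A node of $F$ connected to $U$ without using $*$ is reached by a self-avoiding path that starts in $U$ and never returns. Split this path into stretches of forest edges, possibly of length zero, separated by *jumps*. A jump is one non-forest edge, or two such edges through a node outside $F$. There are no other possibilities, since every edge of $H$ meets $F$.

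By B.2, the jumps between two given endpoints have total weight at most $J=3p+N(3p)^2\le C/N$. The first stretch has total weight at most $\Sigma_1$, and each later one at most $\Sigma_2$. So the expected number of nodes of $F$ reached, given $F$, is at most $\Sigma_1\sum_{k\ge0}(J\Sigma_2)^k$. Treating $J\Sigma_2\le\frac12$ and $J\Sigma_2>\frac12$ separately gives

$$\mathbb P(v\leftrightarrow *\mid F)\le2\varepsilon\Sigma_1+2J\Sigma_2.\tag{1}$$

For two roots take $s=r$. Let $a_u$ be the sum of $\lambda^{2|x|}$ over the tree of $u$, and define $a_v$ likewise. Then $a_u^2+a_v^2\le\Sigma_2$. A path from $u$ to $v$ avoiding $*$ has at least one jump. When $J\Sigma_2\le\frac12$, such paths have total weight at most $2Ja_ua_v\le J\Sigma_2$. Hence

$$\mathbb P(u\leftrightarrow v\mid F)\le2\varepsilon\Sigma_1+3J\Sigma_2.\tag{2}$$

### B.4 The size of the forest

Call a node *hit* once it has an active pair with a processed node. Abort the construction if more than $Nd^{-(r-k)/2}$ nodes are hit when a node of depth $k$ is about to be processed.

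An available node becomes a child with probability $2p$ if it has been hit, and $p$ otherwise. Before aborting, the offspring at depth $k$ are thus dominated by a Poisson variable of mean

$$d_k=d\,(1+d^{-(r-k)/2})(1+4p).$$

Since $\prod_{k<r}(d_k/d)\le C$, the stopped forest embeds in a Galton–Watson forest in which the number of descendants $l$ generations below a node has $L^2$ norm at most $Cd^l$. By Markov's inequality, the probability of aborting is at most

$$\sum_{k<r}\frac{Cd^k}{Nd^{-(r-k)/2}}\le \frac{Cd^r}N.$$

In the dominating forest, $\mathbb E\Sigma_1\le Cd^{r-s}\kappa^s$. Group the pairs in $\Sigma_2$ by their last common ancestor. By Minkowski's inequality, an ancestor at depth $r-i$ contributes at most $C(\sum_{l\le i}\kappa^l)^2\le C\kappa^{2i}$ in expectation. Thus $\mathbb E\Sigma_2\le C\sum_{i\le s}d^{r-i}\kappa^{2i}$. Substituting in (1) and (2), and adding the probability of aborting, proves the proposition. ∎

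## Appendix C. Proof of Lemma 1

Generate the model from independent node variables and independent uniform pair variables. Let $\bar f=N^{-1}\sum_vf_v$ and $\eta=1/(r+1)$.

Build a *host graph* by giving each name a second copy with probability $\eta$. All copies, and all pairs of copies with distinct names, receive independent variables. Selecting one copy of each name uniformly gives a sample of our model.

Two independent selections differ by resampling all variables attached to a random set of names of density $\eta/2$. Each nonconstant component of the Hoeffding decomposition involves at least one name. So the two values of $\bar f$ have covariance at most $(1-\eta/2)\operatorname{Var}\bar f$, which gives

$$\operatorname{Var}\bar f\le\frac2\eta\,\mathbb E\operatorname{Var}(\bar f\mid\text{host}).$$

Let $J_v$ be the set of names with a copy within host distance $r$ of a copy of $v$. Given the host, $f_v$ depends only on the selections in $J_v$. Also, $i\in J_v$ if and only if $v\in J_i$. Each nonconstant Hoeffding component in the selections therefore occurs in at most $\max_i|J_i|$ of the functions $f_v$. Cauchy–Schwarz gives

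$$\operatorname{Var}(\bar f\mid\text{host})\le\frac1N\max_i|J_i|.$$

It remains to show $\mathbb E\max_i|J_i|\le Cd^r\log N$, a standard type of growth bound (compare [5]). Condition on the copies and their labels. Except with probability $e^{-\Omega(N^{1/3})}$, all expected degrees are at most $d'=d(1+\eta+CN^{-1/3})$. Note that $d'^r\le Cd^r$.

The sphere sizes $n_k$ around a copy satisfy

$$\mathbb E[e^{tn_{k+1}}\mid\text{past}]\le\exp\{d'(e^t-1)n_k\}.$$

Start from $t_0=cd'^{-k}$ and set $t_{i+1}=d'(e^{t_i}-1)\le d't_ie^{t_i}$. If $e^{2c/(d-1)}\le2$, induction gives $t_i\le2cd'^{\,i-k}$ for $i\le k$. Hence $\mathbb E\exp(cn_k/d'^k)\le e^{2c}$. The expected maximum of $n_k/d'^k$, over all copies and $k\le r$, is then at most $C\log N$. Summing over $k$ finishes the proof. ∎

## Appendix D. Proof of Theorem 1

Put $t=r^\star-r$. Since $\kappa<d$, each of $\varepsilon\kappa^r$, $d^{r-r_2}$ and $d^r/N$ is at most $\kappa^{-t}$.

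Suppose $d\lambda^4<1$, that is, $\kappa^2<d$. Then $\Phi(r)\le\varepsilon\kappa^r+Cd^r/N\le C\kappa^{-t}$. The two-node bound in Proposition 1 gives

$$\mathbb E\operatorname{Ov}^2\le1/N+C\Phi(r)^{1/2}\le C\kappa^{-t/2}.$$

Suppose $d\lambda^4\ge1$, and take $s=\min\{r,\lfloor\log_\kappa(N\varepsilon)\rfloor\}$. The term $\varepsilon d^{r-s}\kappa^s$ equals $\varepsilon\kappa^r$ if $s=r$, and is at most $d^{r-r_2+1}$ otherwise. In both cases it is at most $C\kappa^{-t}$.

If $\kappa^2>d$, the second term of $\Phi(s)$ is at most $Cd^{r-s}\kappa^{2s}/N\le C\varepsilon d^{r-s}\kappa^s$. If $\kappa^2=d$, it equals $(s+1)d^r/N$. Now use

$$\mathbb E|\operatorname{Ov}|\le|\mathbb E\operatorname{Ov}|+\sqrt{\operatorname{Var}\operatorname{Ov}}\le C\Phi(s)^{1/2}+C\sqrt{d^r/N}\log N,$$

which follows from Proposition 1 and Lemma 1. ∎

## Appendix E. Proof of Lemma 2

Let $n_k$ be the number of nodes touched before step $k$, and let $b_k=\sum_{i\le k}|\sigma(S_i)|$. For $t=\pm1$ put

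$$p_{x,t}=p(1+\lambda t\sigma_x),\qquad P_k(t)=\prod_{x\in S_0\cup\dots\cup S_k}(1-p_{x,t}),\qquad P_{-1}=1.$$

Given $\mathcal F_k$, the untouched labels are independent, with probabilities proportional to $P_{k-1}(t)$. Each untouched node independently becomes a child of $x\in S_k$ with label $t$ with probability

$$\frac{P_k(t)}{P_{k-1}(1)+P_{k-1}(-1)}\cdot\frac{p_{x,t}}{1-p_{x,t}}.$$

We have $\log P_k(t)=a\sum_{i\le k}|S_i|+a't\sum_{i\le k}\sigma(S_i)$, where $a,a'=O(1/N)$. The expected number of such children is therefore

$$\tfrac d2(1+\lambda t\sigma_x)(\mu_k+t\nu_k)+O(1/N),\qquad \mu_k=1+O(n_k/N),\quad\nu_k=O(b_k/N).$$

Summing over $x$ and $t$ gives

$$\mathbb E[Z_{k+1}\mid\mathcal F_k]=dZ_k+O\Big(\frac{n_k}N|S_k|\Big),$$

$$\mathbb E[Y_{k+1}\mid\mathcal F_k]=d\lambda Y_k+O\Big(\frac{n_k}N(|Y_k|+b_k+1)\Big).$$

Both conditional variances are at most $C|S_k|$. Also $\mathbb En_k\le Cd^k$, so $\sum_{k\le m}n_k/N=o_P(1)$.

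Divide $Z_k$ by $d^{k-j}$ and $Y_k$ by $(d\lambda)^{k-j}$. The martingale parts $M'$ and $M$ of these sequences have total variance at most $Cd^j\sum_{i\ge0}\kappa^{-i}\le Cd^j$. By Doob's inequality, their maxima are $O_P(d^{j/2})$.

First take $j=0$ and $f=1$. Since $|d\lambda|>1$, the accumulated drift of each normalized sequence is at most $o_P(1)$ times one plus its maximum absolute value. Hence

$$\max_{k\le m}|S_k|/d^k=O_P(1),\qquad\max_{k\le m}b_k/|d\lambda|^k=O_P(1).$$

For general $j$ and $f$, the drift for $Z$ is then $o_P(d^j)$. The drift for $Y$ is $o_P(1)$ times the sum of $|d\lambda|^j$ and the maximum absolute value of the normalized sequence. Since $d^{j/2}\le|d\lambda|^j$, that maximum is $O_P(|Y_j|+|d\lambda|^j)$. ∎

## Appendix F. Proof of Proposition 2

The hypothesis excludes $\varepsilon=1/N$, so $\varepsilon=\varepsilon_0$. Passing to subsequences, assume $r^\star=r_1$ or $r^\star=r_2$. Choose integers $\omega\to\infty$ so slowly that $d^{r^\star+\omega}=o(N)$ and $r-r^\star-\omega\to\infty$.

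Run the pruned exploration from $v$, and put $y_k=\sigma(S_k)/(d\lambda)^k$. We construct a statistic $T_v$, of depth at most $r^\star+\omega+4$, such that

$$T_v=y_k+o_P(1)\quad\text{for some }k\to\infty\text{ with }d^k=o(N).\tag{3}$$

### F.1 The case $r^\star=r_1$

Take $k=\lceil r_1\rceil+\omega$ and

$$T_v=\frac1{\varepsilon(d\lambda)^k}\sum_{x\in S_k}\theta(X_x).$$

Given the graph and labels, this has mean $y_k$. Its expected conditional variance is at most $C/(\varepsilon\kappa^k)\to0$, which proves (3).

### F.2 The case $r^\star=r_2$

Here $N\varepsilon^2\le1$. Set

$$s=\lceil\log_\kappa(N\varepsilon)\rceil,\qquad j=\Big\lceil\log_d\frac1{N\varepsilon^2}\Big\rceil+\omega,\qquad m=j+s,\qquad\Lambda=d^j|d\lambda|^s.$$

These satisfy

$$d^j\kappa^{2s}/N\to\infty,\qquad\varepsilon d^j\kappa^s\to\infty,\qquad\Lambda^2=d^md^j\kappa^s.\tag{4}$$

**Aligning the subtrees.** Consider the functions $f:S_m\to\{\pm1\}$ that are constant on the descendants of each node of $S_j$. Let $\hat f$ maximize

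$$\Gamma(f)=\frac1{p\lambda}\sum_{x\ne y\in S_m}(A_{xy}-p)f(x)f(y),$$

with ties broken by coins. Given the labels and the exploration, the pairs inside $S_m$ have their original independent laws. So $\Gamma(f)$ has mean $Y_m(f)^2-|S_m|$.

Apply Bernstein's inequality with failure probability $2e^{-|S_j|-d^j}$, and take a union bound over at most $2^{|S_j|}$ functions. The deviations are uniformly

$$O_P\big(\sqrt N\,d^md^{j/2}+Nd^j\big)=o_P(\Lambda^2),$$

by (4).

Work on the event $S_j\ne\emptyset$. On it, $d^j/|S_j|=O_P(1)$. Indeed, for fixed $h$ with $|S_h|\ge d^h/h$, Lemma 2 gives $|S_j|\ge d^j/(2h)$ except with probability $Ch^2d^{-h}+o(1)$. The limiting probability of $0<|S_h|<d^h/h$ vanishes as $h\to\infty$.

One candidate $f$ assigns to each node the true label of its ancestor in $S_j$. It has $Y_j=|S_j|$, so Lemma 2 gives $\Lambda/|Y_m(f)|=O_P(1)$. By the uniform deviation bound, the same holds for $\hat f$.

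Extend $\hat f$ to $S=S_{m+1}$ by inheritance, and write $Y=Y_{m+1}(\hat f)$. Apply Lemma 2 for this one step. Since $|d\lambda|^m=|\lambda|^j\Lambda=o(\Lambda)$, we get $\Lambda/|Y|=O_P(1)$.

**Removing the unknown sign.** The features and the pairs inside $S$ are still unused. Chebyshev's inequality gives

$$T'=\frac1{p\lambda}\sum_{x\ne y\in S}(A_{xy}-p)\hat f(y)=\sigma(S)\,Y+O_P(\sqrt N\,d^m),$$

$$T''=\frac1\varepsilon\sum_{y\in S}\hat f(y)\theta(X_y)=Y+O_P\big(\sqrt{d^m/\varepsilon}\big).$$

By (4), the two errors are $o_P(|d\lambda|^m\Lambda)$ and $o_P(\Lambda)$. Define $T_v=T'/((d\lambda)^{m+1}T'')$, and $T_v=0$ if $T''=0$. Then (3) holds with $k=m+1$. If $S_j=\emptyset$, both $T_v$ and $y_k$ vanish.

### F.3 Reaching the optimal overlap

Since $\mathbb EW=1$, we can choose $K$ with $c=\mathbb E\operatorname{clip}(W/K)>0$. Put $g(v)=\operatorname{clip}(T_v/K)$. For fixed $h$, (3) and Lemma 2 give

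$$\mathbb E\,|g(v)-\operatorname{clip}(y_h/K)|\le C\kappa^{-h/2}+o(1).$$

The second function has fixed radius, so its class averages concentrate. Letting $h\to\infty$ shows that $\bar g_\pm\to\pm c$ in probability.

Fix $\ell$. Node $v$ deletes the set $I$ of nodes at distance less than $\ell$, and recomputes $g$ in $G-I$ at the nodes at distance $\ell$. It rounds these values to signs $\tau$ and outputs $\Psi_\ell(\tau)$. If its ball is not a tree, it outputs $0$. The depth is at most $r^\star+\omega+4+\ell\le r$.

The deletion changes $g$ at only $o_P(N)$ nodes, so the class averages still converge to $\pm c$. By Lemma 3 with $\mathcal C=\emptyset$, the expected overlap converges to $\mathbb E[\sigma_{\rm root}\Psi_\ell]$. Let $\ell\to\infty$ and apply Fact 2. ∎

## Appendix G. Proof of Proposition 3

Fix $q\in(0,1)$ with $\kappa_1=(1-q)\kappa>1$. Put

$$d_1=(1-q)d,\qquad K=2+\frac{2\kappa_1}{\kappa_1-1},\qquad c=\frac q{8K}.$$

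Let $n_0=\lceil\frac12\log_dN\rceil+\omega$ and $R=2n_0+1$, where $\omega\to\infty$ so slowly that $d^{n_0}=o(N)$ and $r-R\to\infty$.

We use constants $D,\ell,\eta,\alpha,L$, chosen in that order. The symbols $\delta_\ell$ and $\delta_L$ denote quantities that vanish as the indicated constant grows, with the earlier ones fixed. It suffices to analyze nodes $v\ge\sqrt N$.

### G.1 The rule

Let $o$ be the smallest name of a node of degree $D$. Then $o=O_P(1)$. Let $I$ consist of $1,\dots,o$ and the nodes at distance less than $\ell$ from $v$, and put $G'=G-I$.

Let $\partial$ be the set of nodes at distance $\ell$ from $v$. Node $v$ places each of them in $\mathcal C$ with probability $1/2$. Let $\mathcal B$ be the set of nodes within distance $R$ of $\mathcal C$ in $G'$. With probability $1-o(1)$, the radius-$\ell$ ball of $v$ is a tree, and it and the radius-one balls of $1,\dots,o$ are pairwise disjoint. The output off this event is irrelevant.

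Using its coins, each node joins $V_2$ with probability $q$, and $V_1$ otherwise. Independently, it becomes a *seed* with probability $\alpha$. For an assignment $a$ of signs to the seeds, and $u\in V_2\setminus I$, define

$$g_a(u)=\operatorname{clip}\Big(\frac{\sum_xa_x}{K\alpha(d_1\lambda)^L}\Big).$$

The sum is over the seeds at distance $L$ from $u$ in $G'[V_1\cup\{u\}]$. Set $g_a=0$ elsewhere. Among the functions $g_a\mathbf 1_{\mathcal B}$, let $\hat g$ maximize

$$\Gamma(f)=\frac1{\lambda dN}\sum_{x\ne y}(A_{xy}-p)f(x)f(y),$$

with ties broken by coins. If $\Gamma(\hat g)\ge4c^2$, put

$$g=\frac{c}{\sqrt{\Gamma(\hat g)}}\Big(\hat g-\frac1N\sum_u\hat g(u)\Big).$$

Otherwise put $g=0$. In both cases $|g|\le1$.

Draw signs $\tau_x$ with means $g(x)$ on $\partial\setminus\mathcal C$ and on the neighbors of $o$. On $\mathcal C$ use fair signs. With $\Psi_\ell$ taken for bias $c/2$, output

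$$\hat\sigma_v=\operatorname{sign}\Big(\lambda\sum_{y\sim o}\tau_y\Big)\,\Psi_\ell(\tau).$$

To implement the rule, $v$ uses the smallest degree-$D$ node within distance $R$ in place of $o$, and outputs $0$ if there is none. The implementation agrees with the description whenever $\operatorname{dist}(v,o)\le R$. Its depth is at most $\ell+R+L+1\le r$.

### G.2 Coverage

Let $E$ be the event that $\mathcal C$ has at least $d^L/L$ descendants at depth $L$ from $v$. Let $\rho<1$ be the extinction probability of the broadcast tree. On that tree, the probability that $\partial\ne\emptyset$ but no node of $\mathcal C$ has infinitely many descendants is

$$\mathbb E\Big[\mathbf 1\{\partial\ne\emptyset\}\Big(\frac{1+\rho}2\Big)^{|\partial|}\Big]=\delta_\ell.$$

Hence $\mathbb P(\partial\ne\emptyset,\,E^c)\le\delta_\ell+\delta_L+o(1)$.

Call $u$ *deep* if a self-avoiding path of length $L$ starts at $u$. Every $g_a$ is supported on deep nodes. Fix $u\ne v$ and run the pruned exploration from $\{u,v\}$. Except with probability $\delta_L+o(1)$, a deep $u$ has at least $d^L/L$ descendants at level $L$.

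Apply Lemma 2 from level $L$ to the indicators of the descendants of $u$ and of $\mathcal C$. On $E\cap\{u\text{ deep}\}$, both sets have at least $d^{n_0}/(2L)$ nodes at level $n_0$, except with probability $\delta_L+o(1)$. The pairs between them are unexamined and $pd^{2n_0}\to\infty$, so one is an edge with probability $1-o(1)$.

This gives a path of length at most $R$ from $v$ to $u$ through $\mathcal C$. For $u\ge\sqrt N$ it avoids $1,\dots,o$ with probability $1-o(1)$, because $d^{n_0}=o(N)$. In that case $u\in\mathcal B$.

Now average over $u$ and use Markov's inequality. Also, $o$ is tight and is deep except with probability $\rho^D+o(1)$, so a union bound over its possible values applies. We conclude that, except with probability $\rho^D+\delta_\ell+\delta_L+o(1)$, either $\partial=\emptyset$ or

$$\operatorname{dist}(v,o)\le R\quad\text{and at most }\eta^2N\text{ deep nodes lie outside }\mathcal B.\tag{5}$$

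### G.3 Calibration

Write $\langle f,\sigma\rangle=N^{-1}\sum_uf(u)\sigma_u$. Condition on $\sigma$, $I$, the coins, and all pairs except those inside $V_2\setminus I$. The functions $g_a$ are then fixed, and $\Gamma(g_a)$ has mean $\langle g_a,\sigma\rangle^2+O(1/N)$.

By Bernstein's inequality, a deviation larger than $\eta$ has probability at most $2e^{-\eta^2N/C}$. With probability $1-o(1)$ there are at most $2^{2\alpha N}$ assignments. Choosing $\alpha$ small in terms of $\eta$ makes all deviations at most $\eta$, with probability $1-o(1)$.

Take $L$ large enough that $\alpha\kappa_1^L\ge1$. For the true assignment $a=\sigma$, consider $Q=\sum_x\sigma_x/(\alpha(d_1\lambda)^L)$ on the limiting tree. It satisfies

$$\mathbb E[\sigma_uQ]=1,\qquad\mathbb EQ^2\le\frac{\kappa_1}{\kappa_1-1}+\frac1{\alpha\kappa_1^L}\le\frac K2.$$

Since $|Q-K\operatorname{clip}(Q/K)|\le Q^2/K$, we get $\mathbb E[\sigma_u\operatorname{clip}(Q/K)]\ge1/(2K)$. Deleting $I$ affects only $O_P(1)$ values, so $\langle g_\sigma,\sigma\rangle\ge4c-o_P(1)$.

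With probability $1-o(1)$, the squared degrees sum to at most $CN$. On (5), Cauchy–Schwarz then shows that restricting to $\mathcal B$ changes every $\Gamma(g_a)$ and every $\langle g_a,\sigma\rangle$ by at most $C\eta$. Therefore

$$\Gamma(\hat g)\ge16c^2-C\eta,\qquad|\Gamma(\hat g)-\langle\hat g,\sigma\rangle^2|\le C\eta.$$

The class averages of $\hat g$ are $N^{-1}\sum_u\hat g(u)\pm\langle\hat g,\sigma\rangle+o_P(1)$. For small $\eta$ it follows that

$$\bar g_\pm=\pm\varsigma c+O(\eta),\qquad\varsigma=\operatorname{sign}(\bar g_+-\bar g_-).\tag{6}$$

### G.4 Conclusion

If $\partial=\emptyset$, then $\Psi_\ell=0$. Otherwise apply Lemma 3 and (6). At an additional cost of $C\eta(D+d^\ell)+o(1)$ in probability, we can couple $\tau$ to $\varsigma\tau^0$. Here the $\tau^0_x$ are conditionally independent, fair on $\mathcal C$, and of mean $c\sigma_x$ elsewhere. After averaging over $\mathcal C$, the signs $\tau^0$ on $\partial$ have bias $c/2$.

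Both factors of $\hat\sigma_v$ are odd in $\tau$, so $\varsigma$ cancels. In the limit, the neighbors of $o$ have independent labels of mean $\lambda\sigma_o$, independently of the tree of $v$. Hoeffding's inequality gives

$$\mathbb E[\sigma_o\sigma_v\hat\sigma_v]\ge\big(1-2e^{-Dc^2\lambda^2/2}\big)\mathbb E[\sigma_{\rm root}\Psi_\ell]-C\big(\rho^D+\delta_\ell+\eta(D+d^\ell)+\delta_L\big)-o(1).$$

By Fact 2 and the order of the choices, the right side can be made arbitrarily close to $\beta$. Finally, $\mathbb E|\operatorname{Ov}|\ge\mathbb E[\sigma_o\operatorname{Ov}]$. ∎

## Appendix H. Proof of Theorem 2

Every subsequence has a further subsequence on which $\log_dN-r^\star$ either diverges or is bounded. Proposition 2 covers the first case and Proposition 3 the second. So $\liminf\operatorname{OPT}(r)\ge\beta$.

It remains to show $\limsup\operatorname{OPT}(\mathrm{all})\le\beta$, for which we follow [9]. Fix $\ell$ and $\eta>0$, and let $\psi(x)=\operatorname{clip}(x/\eta)$, so that $|x|\le x\psi(x)+\eta$. Let $I_v$ be the set of nodes at distance less than $\ell$ from $v$. Omitting $I_v$ from the sum defining $\operatorname{Ov}$ changes $\psi(\operatorname{Ov})$ by at most $|I_v|/(\eta N)$. Thus every estimator satisfies

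$$\mathbb E|\operatorname{Ov}|\le\eta+o(1)+\frac1N\sum_v\mathbb E\Big|\mathbb E\big[\sigma_v\mid G,X,(\sigma_u)_{u\notin I_v}\big]\Big|.$$

In this posterior, the features on $I_v$ contribute factors $1+o_P(1)$, because $\varepsilon\to0$. The non-edges meeting $I_v$ contribute a factor that is constant up to $1+o_P(1)$, because the ball has size $O_P(1)$ and $\sigma([N])=O_P(\sqrt N)$. What remains is the posterior on the broadcast tree given the labels at depth $\ell$. Letting $N\to\infty$, then $\ell\to\infty$ and $\eta\to0$, completes the proof. ∎
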